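# A Multilevel Interpolation Method with Near-Optimal Oracle Complexity for Non-convex Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For an average of $n$ smooth non-convex functions, reaching $\mathbb E\|\nabla f(x)\|^2\le\epsilon$ takes order $n+\sqrt n/\epsilon$ oracle calls in the worst case. We show that generalized linear models obey a different law. In dimension $d$, with $r=\min\{n,d\}$, their complexity is

$$n+\min\{\sqrt n/\epsilon,\;n^{3/4}r^{1/4}/\sqrt\epsilon\}$$

up to subpolynomial factors, whenever $r$ is at least a fixed positive power of $1/\epsilon$. The upper bound holds for every $r$. It halves the exponent of $1/\epsilon$ in any dimension, with no convexity, higher-order smoothness or statistical assumption. The method combines biased interpolation of the losses with unbiased batch corrections. It saves oracle calls, but its internal computation can be exponential. The lower bound holds for all randomized algorithms.

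## 1 Introduction

This paper concerns finite sums whose components depend on the variable through one linear form:

$$\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\phi_i(\langle a_i,x\rangle).\tag{1}$$

The features $a_i$ are known. The losses $\phi_i$ are unknown, smooth and possibly non-convex. We call (1) a *generalized linear model* (GLM) and each $f_i$ a *ridge function*. Cost is measured by the following oracle.

**Definition 1.1** [2]. One call to the incremental first-order oracle (IFO) reveals $f_i(x)$ and $\nabla f_i(x)$ for an index $i$ and a point $x$ chosen by the algorithm.

Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $T=L\Delta/\epsilon$. Gradient descent uses $O(nT)$ calls. SVRG lowers this to $O(n+n^{2/3}T)$ [3, 4], and SCSG replaces its full gradients by batches [5]. SPIDER, SNVRG and SARAH reach $n+\sqrt nT$, with extra logarithms for SNVRG [6, 7, 8]. The first matching lower bounds assumed smoothness only on average over the components [6, 9].

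Bi and Gunn [1] drew attention to this difference in assumptions. With GLMs among their motivating examples, they asked whether SPIDER can be beaten when every component is smooth. They combined biased and unbiased estimators with a variance-dependent batch size, and stated a high-accuracy rate of $n^{1/4}/\epsilon$. Peng, Tang and Jia [10] have since proved that individual smoothness alone still requires $\Omega(n+\sqrt nT)$ calls.

That result does not settle the question for GLMs. Its hard instances are not built from ridge functions, and neither are those behind the $\Omega(T)$ bound of Carmon et al. [11]. Better dependence on $T$ is known in low dimension [12, 13, 14], and GLMs are known to be tractable under statistical assumptions [15, 16]. For (1) under smoothness alone, we know of no dimension-free bound better than SPIDER's and no matching lower bound.

There are three obstacles. First, a loss is a function of one variable and can be tabulated, but tabulating its derivative accurately along a whole descent path costs order $T$ calls. Second, tabulating every loss is wasteful when $n\gg d$. Third, a lower bound cannot hide a random rotation, because all the features are known.

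Our contributions are as follows.

- We give a deterministic method that uses $O(n\sqrt T)$ calls in any dimension, in $O(\log T)$ rounds. It needs only coarse tables, because each round has only to reduce an optimality gap by a constant factor.
- We choose a batch size for each resolution of the tables. This reduces the cost to $\tilde O(n+n^{3/4}r^{1/4}\sqrt T)$.
- We prove that the better of this method and SPIDER is optimal, jointly in $n$, $d$ and $T$, up to subpolynomial factors. The transition occurs at $T=\sqrt{nr}$.

**Table 1.** IFO calls under individual smoothness. The last row assumes $r\ge T^\delta$, for any fixed $\delta>0$.

| Result | Class | Calls |
|---|---|---|
| Gradient descent | all sums | $O(nT)$ |
| SVRG [3, 4] | all sums | $O(n+n^{2/3}T)$ |
| SPIDER, SARAH [6, 8] | all sums | $O(n+\sqrt nT)$ |
| Lower bound [10] | all sums | $\Omega(n+\sqrt nT)$ |
| Theorem 3.3, deterministic | GLMs | $O(n\sqrt T)$ |
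| Theorem 3.3, batched | GLMs | $\tilde O(n+n^{3/4}r^{1/4}\sqrt T)$ |
| Theorem 3.4 | GLMs | $\Omega\big(T^{-\delta}(n+\min\{\sqrt nT,\,n^{3/4}r^{1/4}\sqrt T\})\big)$ |

Several tools are borrowed. The accumulating penalties come from variational principles [17], and resemble recursive regularization in convex optimization [18]. The batch corrections follow Heinrich's multilevel method for parametric integration [19]. The lower bound uses tree pebbling [20], Gaussian smoothing of lattices [21], Fletcher's exact penalty [22] and Fenchel lifting of networks [23]. Spreading a weak signal over many components is also central to [10]. No result of [1] is used.

## 2 Preliminaries

Norms are Euclidean, and $\tilde O$ hides powers of $\log T$. After rescaling the losses, we may assume $\|a_i\|=1$. An IFO call at $sa_i$ then gives $\phi_i(s)$.

**Definition 2.1.** The GLM (1) is *$L$-smooth with gap $\Delta$* if every $\nabla f_i$, or equivalently every $\phi_i'$, is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

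**Definition 2.2.** An output $\hat x$ is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$. The complexity $\mathcal C(n,d,T)$ is the smallest budget of IFO calls with which some randomized algorithm is $\epsilon$-accurate on every $L$-smooth GLM with gap $\Delta$.

By rescaling, this number depends on $L,\Delta,\epsilon$ only through $T$. Throughout, $T\ge2$ and $r=\min\{n,d\}$. Computation between oracle calls is free, and no bound on the gradient variance is assumed.

## 3 Multilevel interpolation with a combined biased/unbiased estimation

Each epoch builds a model of $f$ on a ball and minimizes it together with a small penalty. The penalty confines the next minimizer to that ball. Algorithm 1 gives the generic form. All proofs are in the appendices.

> **Algorithm 1.** Set $x_0=0$ and $J=\lceil\log_4(64T)\rceil$. For $j=0,\dots,J-1$:
>
> 1. Set $\Delta_j=4^{-j}\Delta$, $\lambda_j=\sqrt\epsilon/(8(j+1)^2)$ and $\rho_j=\Delta_j/\lambda_j$.
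> 2. Build a continuous model $\hat f_j$ with $|\hat f_j-f|\le\Delta_j/8$ on the ball of radius $\rho_j$ around $x_j$.
> 3. Let $x_{j+1}$ minimize $\hat f_j(x)+\sum_{i\le j}\lambda_i\|x-x_i\|$ over that ball.
>
> Output $x_J$.

We give two implementations of step 2. Fix a centre $\bar x$, a radius $\rho$ and a tolerance $\tau$, and put

$$h_k=2^{-k}\rho,\qquad K=\max\{1,\lceil\log_2(\rho\sqrt{L/\tau})\rceil\}.$$

Let $\phi_{i,k}$ be the piecewise linear interpolant of $\phi_i$ with mesh $h_k$ on $\langle a_i,\bar x\rangle+[-\rho,\rho]$. It costs $2^{k+1}+1$ calls. Write $f_{i,k}(x)=\phi_{i,k}(\langle a_i,x\rangle)$.

### 3.1 Biased estimator on one-epoch analysis

The first model interpolates every loss on the finest mesh. It has bias but no variance.

**Theorem 3.1.** The model $\frac1n\sum_if_{i,K}$ is within $\tau/8$ of $f$ on the ball. It costs $O(n+n\rho\sqrt{L/\tau})$ calls.

### 3.2 Unbiased corrections on one-epoch analysis

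The difference between consecutive meshes is small, so its average can be estimated from a batch. For $p\in(0,1)$, set

$$\Gamma=8K^2\big(r\log(9K4^K)+\log(2K/p)\big),\qquad B_k=\min\{n,\lceil\Gamma(Lh_k^2/\tau)^2\rceil\}.$$

If $B_k=n$, let $\mathcal I_k$ contain every index once. Otherwise let it consist of $B_k$ independent uniform indices. Define

$$\hat f=\frac1n\sum_{i=1}^nf_{i,0}+\sum_{k=1}^K\frac1{B_k}\sum_{i\in\mathcal I_k}(f_{i,k}-f_{i,k-1}).\tag{2}$$

**Theorem 3.2.** With probability at least $1-p$, the model (2) is within $\tau$ of $f$ on the whole ball. It costs $O(n+K\Gamma^{1/4}n^{3/4}\rho\sqrt{L/\tau})$ calls.

### 3.3 Convergence analysis over all epochs

**Theorem 3.3.** Consider an $L$-smooth GLM with gap $\Delta$.

- With the model of Theorem 3.1, Algorithm 1 is deterministic, satisfies $\|\nabla f(x_J)\|^2\le\epsilon$, and uses $O(n\sqrt T)$ calls.
- With the model (2) and $p=1/(1250T^2J)$, it is $\epsilon$-accurate and uses $\tilde O(n+n^{3/4}r^{1/4}\sqrt T)$ calls.

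### 3.4 Best of two methods

Taking the better of Algorithm 1 and recursive variance reduction [6, 8] gives the rate

$$\mathcal R(n,d,T)=n+\min\{\sqrt n\,T,\;n^{3/4}r^{1/4}\sqrt T\}.$$

Our main theorem says that this rate cannot be improved polynomially.

**Theorem 3.4.** For all $n$, $d$ and $T\ge2$, we have $\mathcal C(n,d,T)=\tilde O(\mathcal R(n,d,T))$. Conversely, for every $\delta>0$ there is $c_\delta>0$ such that

$$\mathcal C(n,d,T)\ge c_\delta T^{-\delta}\,\mathcal R(n,d,T)\qquad\text{whenever }r\ge T^\delta.$$

**Corollary 3.1.** If the dimension is unrestricted and $n\ge T^\delta$ for a fixed $\delta>0$, the complexity is $n+\min\{\sqrt nT,\,n\sqrt T\}$ up to a factor $T^{o(1)}$.

## 4 Application

**Linear prediction.** The upper bounds cover classification with sigmoid losses and regression with smooth redescending losses, for arbitrary labels. In the range of Theorem 3.4, the worst case over smooth losses has three regimes.

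| Accuracy | Complexity, up to $T^{o(1)}$ |
|---|---|
| $T\le\sqrt n$ | $n$ |
| $\sqrt n\le T\le\sqrt{nr}$ | $\sqrt n\,T$ |
| $T\ge\sqrt{nr}$ | $n^{3/4}r^{1/4}\sqrt T$ |

**The rate $n^{1/4}/\epsilon$.** For GLMs, the rate $n^{1/4}T$ sought in [1] is attained up to logarithms once $T\ge n\sqrt r$. In the range of Theorem 3.4, it is impossible when $T$ is polynomially smaller than $n\sqrt r$.

**Regularizers and rounds.** A known $L$-smooth regularizer, convex or not, can be added to both $f$ and its models. The proof of Theorem 3.3 then applies with $2L$ in place of $L$. Algorithm 1 uses only loss values, and all calls of an epoch can be issued together. It therefore needs only $O(\log T)$ rounds of interaction.

## 5 Discussion

Ridge structure gives no polynomial advantage over SPIDER until $T$ reaches $\sqrt{nr}$. Beyond that point it halves the exponent of $T$.

These results count oracle calls. Step 3 of Algorithm 1 is a global minimization, and solving it by grid search takes time exponential in $r$. We make no claim of a practical speedup. It remains open whether the new rate can be attained in polynomial time, and what the exact complexity is for constant $r$.

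## Appendix A. Technical lemmas

These lemmas serve the lower bound. In Appendices A and D, $T$ is large, $\omega=\log T$, and $C$ denotes absolute constants. A quantity is *tame* if it is at most $T^{o(1)}$, uniformly in the other parameters. The *curvature* of a ridge function is the Lipschitz constant of its gradient. The *total curvature* of a sum of ridge functions is the sum of their curvatures.

### A.1 A search problem on a tree

Let $M=2^m$. The dyadic subintervals of $\{0,\dots,M-1\}$ are the *nodes* of a binary tree. Each node $I$ has an independent uniform *secret* $p_I\in I$.

For an internal node, write $p_I-\min I$ as an $m$-bit string. Split it uniformly at random into two *shares* whose XOR is that string, and give one share to each child. The root receives the zero share.

For $c\in I$, the *label* of $(I,c)$ lies in $\{0,1\}^{m+1}$. If $c=p_I$, it consists of a *flag* equal to 1, followed by the share given to $I$. Otherwise it is zero.

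**Lemma A.1.** An algorithm that reads at most $Q$ labels reads the root's label at $p_{\rm root}$ with probability at most $4Q/M$.

*Proof.* Assume no label is read twice. Call $I$ *found* once $(I,p_I)$ has been read. A read in $I$ is *blind* if $I$ is not yet found, and either $I$ is a leaf or one of its children is not yet found.

One share is independent of $p_I$. So before a blind read, $p_I$ is uniform on the unread part of $I$. Let $Q_I$ count the blind reads in $I$. Each of the first $\lfloor|I|/2\rfloor$ succeeds with conditional probability at most $2/|I|$. Also $\mathbb P(Q_I>|I|/2)\le2\mathbb EQ_I/|I|$. Hence $I$ is found blindly with probability at most $4\mathbb EQ_I/|I|$.

The expected total size of the blindly found nodes is therefore at most $4Q$. If the root is found, these nodes cover all $M$ leaves. Markov's inequality finishes the proof. ∎

### A.2 Hiding a bit in Gaussian data

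**Lemma A.2.** Let $1\le q\le T^3$ and $b\ge1$ be integers. There are a matrix $A\in\mathbb R^{q\times37q}$ with $\|A\|\le12$, and two laws $\mu_\pm$ for an array $\xi\in\mathbb R^{37q\times b}$, with the following properties. Write $\zeta_i=b^{-1/2}\sum_l\xi_{il}$.

1. Under $\mu_\pm$, almost surely $\sin(\omega(A\zeta)_i)=\pm1$ for every $i$.
2. Under either law, any set of at most $qb/2$ entries has a joint density whose ratio to the standard Gaussian density is everywhere within $1\pm T^{-10}$.

*Proof.* Let $\sqrt qA$ have independent standard Gaussian entries. The singular values of a $q\times k$ standard Gaussian matrix, $k\ge q$, lie within $\sqrt k\pm(\sqrt q+t)$, and each side fails with probability at most $e^{-t^2/2}$ [24]. Take $t=4\sqrt q$, and use $\binom{37q}q\le(37e)^q$. With positive probability, $\|A\|\le12$ and deleting any $q$ columns leaves all $q$ singular values at least 1. Fix such an $A$.

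Start with a standard Gaussian $\xi$ and put $v=\omega A\zeta$. To define $\mu_\pm$, draw $v$ from $\pm\frac\pi2\mathbf 1+2\pi\mathbb Z^q$ with weights proportional to its Gaussian density. Then draw $\xi$ from its Gaussian conditional law given $v$. Property 1 follows.

Let $S$ contain at most $qb/2$ entries. Fewer than $q$ rows have more than half their entries in $S$. So under the Gaussian law, $v$ has covariance at least $\frac12\omega^2I$ given $\xi_S$. By Poisson summation, the conditional density of $v$ modulo $2\pi$, relative to the uniform law, differs from 1 by at most

$$\sum_{\nu\in\mathbb Z^q\setminus\{0\}}e^{-\omega^2\|\nu\|^2/4}\le(1+3e^{-\omega^2/4})^q-1\le T^{-11}.$$

The same holds without conditioning. By Bayes' rule, the ratio in property 2 is the quotient of these two densities at $\pm\frac\pi2\mathbf 1$. ∎

### A.3 Replacing a network by ridge functions

A *network* has a bounded number of layers and a tame number of inputs and gates. Gate $v$ computes $y_v=g_v(s_v)$, where $s_v$ is affine in the inputs and in gates of earlier layers. The output is affine in the gates. All coefficients are tame, $|g_v|\le1$, and $\max_v\sup|g_v^{(k)}|$ is tame for each fixed $k$.

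Networks are closed under boundedly many compositions and under tame linear combinations. They can also multiply $(\log T)^{O(1)}$ numbers in $[-1,1]$ exactly. For $k\le\sqrt{\log T}$ factors, use

$$y_1\cdots y_k=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\langle\sigma,y\rangle^k,$$

with the powers smoothly cut off outside $[-k,k]$. For more factors, use a tree of bounded depth.

**Lemma A.3.** Let $R(x)$ be computed by a network. There is a sum $\tilde R(x,y)$ of a tame number of ridge functions, with tame total curvature and tame $\dim y$, such that $|\tilde R(x,0)|$ and $-\inf\tilde R$ are tame, and

$$\|\nabla_y\tilde R\|\le1\quad\Longrightarrow\quad\|\nabla_x\tilde R-\nabla R\|\le T^{o(1)}\|\nabla_y\tilde R\|+T^{-2}.$$

*Proof.* Write $o(y)$ for the output. Its derivative with respect to an additive perturbation at gate $v$ is, by the chain rule, a tame sum of products of boundedly many terms $g_w'(s_w)$. Append gates so that this derivative equals an affine function $\lambda_v(y)$ of the gate values.

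Now treat all gate values as free variables, and put $u_v=y_v-g_v(s_v)$. Define

$$Q=o(y)-\sum_{v\text{ original}}\lambda_v(y)u_v,\qquad\hat R=Q+K\|u\|^2.$$

The change of variables $(x,y)\leftrightarrow(x,u)$ is triangular and has tame Jacobians in both directions. In the coordinates $(x,u)$,

$$Q(x,0)=R(x),\qquad\nabla_uQ(x,0)=0.\tag{3}$$

*Ridge form.* In the coordinates $(x,y)$, the function $\hat R$ consists of a quadratic polynomial, ridge functions $g_v(s_v)^2$, and multiples of products $t\,g_v(s_v)$ with $t=y_v$ or $t=\lambda_v(y)$. The polynomial is a sum of ridge functions.

For the products, fix an integer $k\ge1$ and put $\gamma=T^{-3/k}$. Choose $c_0,\dots,c_k$ with $\sum_ic_ii^l=\mathbf 1[l=1]$ for $0\le l\le k$. With $G'=g$, replace $t\,g(s)$ by

$$\Pi(t,s)=\gamma^{-1}\sum_{i=0}^kc_iG(s+i\gamma t).$$

Call the result $\tilde R$. Everywhere, $|\Pi|\le O_k(|t|)$, $|\partial_t\Pi|\le O_k(1)$ and $|\partial_s\Pi|\le T^{o(1)}|t|$. For tame $|t|$, Taylor's theorem gives $\|\nabla(\Pi-t\,g(s))\|\le T^{-3+o(1)}$.

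*Confinement.* For a tame $\Lambda$ independent of $K$, these bounds give

$$|\partial_{y_v}\tilde R-2Ky_v|\le\Lambda K\Big(1+\sum_{w\text{ in later layers}}|y_w|\Big)+\Lambda(1+\|y\|).$$

Suppose $\|\nabla_y\tilde R\|\le1$. Going backwards through the layers yields $\|y\|\le\Lambda'(1+\|y\|/K)$, with $\Lambda'$ tame and independent of $K$. For $K\ge2\Lambda'$, both $y$ and $u$ therefore lie in balls of tame radius independent of $K$.

*Gradients.* Choose a tame $K$ that also bounds the Hessian of $Q(x,u)$ for $u$ in that ball. By (3), in the coordinates $(x,u)$,

$$\|\nabla_x\hat R-\nabla R\|\le K\|u\|\le\|\nabla_u\hat R\|.$$

Changing coordinates and adding the Taylor error proves the implication.

*Values.* The bound on $\tilde R(x,0)$ is immediate. The lower bound follows from $\tilde R\ge K\|y\|^2-\Lambda K(1+\|y\|)-\Lambda(1+\|y\|)^2$, after enlarging $\Lambda$ and taking $K\ge4\Lambda$.

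For each fixed $k$, the total curvature is $T^{3/k+o(1)}$ and the other bounds are tame. Letting $k$ grow sufficiently slowly with $T$ makes all of them tame. ∎

## Appendix B. One-epoch analysis

### Proof of Theorem 3.1

Linear interpolation with mesh $h$ has error at most $Lh^2/8$, and $Lh_K^2\le\tau$. The cost is $n(2^{K+1}+1)$. ∎

### Proof of Theorem 3.2

> *Proof sketch.* Concentrate each correction on a net of the span of the features, then add the interpolation bias.

The difference $\phi_{i,k}-\phi_{i,k-1}$ vanishes at the coarse nodes and has size at most $Lh_k^2/2$ at their midpoints. It is therefore bounded by $Lh_k^2/2$ and is $(Lh_k/2)$-Lipschitz.

Let $e_k(x)$ be the batch average at level $k$ minus the full average. If $B_k=n$, then $e_k=0$. Otherwise Hoeffding's inequality gives, for each $x$,

$$\mathbb P\big(|e_k(x)|>\tau/(4K)\big)\le2e^{-\Gamma/(8K^2)}.$$

The function $e_k$ is $L\rho$-Lipschitz and depends only on the projection of $x$ onto the span of the features. The projected ball has a net of radius $\tau/(4KL\rho)$ with at most $(9K4^K)^r$ points. By a union bound, with probability at least $1-p$ we have $\sup|e_k|\le\tau/(2K)$ for all $k$. Telescoping and Theorem 3.1 bound the total error by $\tau/2+\tau/8$.

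Since $\min\{n,z\}\le n^{3/4}z^{1/4}$,

$$B_k\le1+n^{3/4}\Gamma^{1/4}h_k\sqrt{L/\tau}.$$

Substitute this into the cost $3n+\sum_kB_k(2^{k+1}+1)$ and use $2^kh_k=\rho$. ∎

## Appendix C. Convergence analysis for $L$-smooth objectives

### Proof of Theorem 3.3

Put $F_j(x)=f(x)+\sum_{i<j}\lambda_i\|x-x_i\|$, and suppose every model is accurate. We show by induction that

$$F_j(x_j)\le\inf F_j+\Delta_j.$$

This holds for $j=0$. If it holds for $j$ and $\|x-x_j\|>\rho_j$, then

$$F_{j+1}(x)>\inf F_j+\Delta_j\ge F_j(x_j)=F_{j+1}(x_j).$$

So $F_{j+1}$ attains its global minimum in the ball. Minimizing the model loses at most $2\Delta_j/8=\Delta_{j+1}$, which completes the induction.

Since $\sum_j\lambda_j\le\sqrt\epsilon/4$, it follows that for all $x$,

$$f(x_J)\le f(x)+\tfrac14\sqrt\epsilon\,\|x-x_J\|+\Delta_J.$$

Take $x$ on the ray from $x_J$ in the direction $-\nabla f(x_J)$, apply smoothness, and optimize the step. This gives

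$$\|\nabla f(x_J)\|\le\sqrt\epsilon/4+\sqrt{2L\Delta_J}\le\sqrt\epsilon/2.$$

Even if a model fails, $\|\nabla f(x_J)\|\le\sqrt{2L\Delta}+L\sum_j\rho_j\le25T\sqrt\epsilon$. The batched version therefore satisfies

$$\mathbb E\|\nabla f(x_J)\|^2\le\epsilon/4+625T^2\epsilon Jp\le\epsilon.$$

In epoch $j$ we have $\rho\sqrt{L/\tau}=O((j+1)^22^{-j}\sqrt T)$, $K=O(\log T)$ and $\Gamma=\tilde O(r)$. Summing the costs in Theorems 3.1 and 3.2 proves both bounds. ∎

## Appendix D. Lower-bound analysis

**Proposition D.1.** Let $M=2^m$, $N$ and $q$ be positive integers with $32\le M\le T$, $N\le T^2$ and $q\le\min\{M^2,N\}$. There is a family of sums $F$ of ridge functions, with common directions, such that:

- $F$ has at most $T^{o(1)}N$ terms, in dimension at most $T^{o(1)}q$;
- the terms have curvature bounds, common to the family, whose sum is at most $T^{o(1)}M\sqrt{N/q}$;
- $F(0)-\inf F\le T^{o(1)}M$.

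For some $\epsilon_0\ge T^{-o(1)}$, every algorithm that makes at most $NM/100$ value-and-gradient queries to single terms has $\mathbb P(\|\nabla F(\hat x)\|>\epsilon_0)>1/2$ on some member of the family.

> *Proof sketch.* We build a function whose descent solves the tree problem of Lemma A.1 while holding at most two nodes per level. Every nearly stationary point reveals the root's secret. The labels are stored in the losses using Lemma A.2, so reading one costs order $N$ calls. Lemma A.3 turns the known part of the construction into ridge functions.

### D.1 A function that evaluates the tree

Two nodes belong to the same *register* if they have equal size and are both left children or both right children. The root has its own register, so there are $2m+1$ registers. Write $j(I)$ for the register of $I$, and $D_j$ for the size of the nodes in register $j$.

Register $j$ has *cells* $0,\dots,M-1$. Cell $c$ carries the label of $(I,c)$ if $c$ lies in a node $I$ of that register, and the zero label otherwise.

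The register has variables $X_j=(x_j,w_j)$, which act as a position and a switch. It also has a vector $\theta_j\in\mathbb R^{m+1}$, which Section D.2 will tie to the label at that position. The *well* of cell $c$ is the open disc of radius $\varrho=\omega^{-3}$ around $(c,1)$.

Fix the following smooth functions.

- $S:\mathbb R\to[0,1]$ equals 0 on $(-\infty,-\frac12]$ and 1 on $[\frac12,\infty)$.
- $\chi:[0,\infty)\to[0,1]$ is non-increasing, equals 1 on $[0,\frac14]$, and vanishes on $[\frac12,\infty)$.
- $\psi:[0,\infty)\to[0,1]$ vanishes on $[1,\infty)$, satisfies $-2\le\psi'\le0$, and has $\psi'\le-\frac12$ on $[0,\frac12]$.
- $\ell$ is the convolution of $|\cdot|$ with a smooth, even, unimodal density supported on $[-1,1]$. Thus $\ell'(s)$ has the sign of $s$, and $\min\{|s|,1\}\le|\ell'(s)|\le1$.

For a node $I$ with $j=j(I)$, and with $\theta_{j,0}$ the flag coordinate, put

$$V_I=S(\theta_{j,0})\sum_{c\in I}\chi\Big(\frac{\|X_j-(c,1)\|^2}{\varrho^2}\Big),\qquad U_I=S(\theta_{j,0})\sum_{c\in I}\psi\Big(\frac{\|X_j-(c,1)\|^2}{\varrho^2}\Big).$$

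**The next node.** Mark each node $I$ independently with probability $V_I$. Order the nodes in post-order $\preceq$, and append a final symbol $\top$. Let $\mathsf I$ be the first node that is unmarked and has no marked ancestor. If the root is marked, let $\mathsf I=\top$.

Equivalently, $\mathsf I$ is found from the top down. Examine the root first. At an unmarked node, examine the children from left to right and move to the first unmarked one. Stop if there is none.

When the result is $I$, the set $\mathcal N(I)$ of examined nodes consists of $I$, its ancestors, the left siblings of all these, and the children of $I$. It has at most one node per register. Put $\mathcal N(\top)=\{\text{root}\}$.

**Its target.** Given $\mathsf I$, choose $\mathsf p\in\mathsf I$ as follows. In each of its two children's registers, draw independent share bits with means $S(\theta_{j,i})$. The lowest $\log_2|\mathsf I|$ bits of their XOR give $\mathsf p-\min\mathsf I$. For a leaf there is only one choice. For $\top$, put $\mathsf p=0$ and $|\top|=0$.

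With $W=48/\varrho$, define

$$\begin{aligned}C_I(p)={}&\sum_j\ell(x_j-p)-W|I|\,\psi\big(\|X_{j(I)}-(p,1)\|^2/4\big)\\&-10W\sum_{I'\in\mathcal N(I)}|I'|U_{I'}+40(m+1)W\sum_{I'\succeq I}|I'|,\end{aligned}\tag{4}$$

where the second term is absent for $I=\top$. Finally, let

$$\mathcal E(X,\theta)=\mathbb E\,C_{\mathsf I}(\mathsf p)+\sum_j\big(D_jw_j^2+K'M(|w_j|-2)_+^2\big).\tag{5}$$

The tame number $K'$ is chosen later. The function $\mathcal E$ does not depend on the secrets.

**Lemma D.1.** With the $V_I$ regarded as independent variables, $\mathcal E$ is non-increasing in each of them. Moreover, $\|\nabla_{\theta_j}\mathcal E\|\le\Lambda D_j$ everywhere, for a tame $\Lambda$ independent of $K'$. This gradient vanishes unless $X_j$ lies in a well.

*Proof.* Let $I^+$ follow $I$ in post-order, and take any possible targets $p,p^+$. Then $|p-p^+|\le2|I|$ and $|I^+|\le2|I|$. The symmetric difference of $\mathcal N(I)$ and $\mathcal N(I^+)$ has total size at most $3|I|$. Hence the last term of (4) dominates:

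$$0\le C_I(p)-C_{I^+}(p^+)\le80(m+1)W|I|.\tag{6}$$

Marking a node can only move $\mathsf I$ later, which proves monotonicity.

If changing the mark of a non-root node $I$ changes $\mathsf I$, both results lie in the subtree of the parent of $I$. That subtree is contiguous in post-order and has total size at most $2(m+1)|I|$. By (6), $|\partial\mathcal E/\partial V_I|\le T^{o(1)}|I|$. The same bound holds for the root.

At any point, a flag enters through $U_I$ and $V_I$ for at most one node. Changing a share bit of register $j$ moves the target within a node of size $2D_j$, and so changes (4) by at most $T^{o(1)}D_j$. This proves the gradient bound.

Outside the wells, all $U_I$ and $V_I$ of the register vanish. Its shares are then unused, because the children of $\mathsf I$ are always marked. ∎

**Lemma D.2.** Put $\eta=\varrho/8$. Suppose that for every register $j$:

- (a) if $X_j$ lies in the well of $c$, then $S(\theta_j)$, taken coordinatewise, is the label of $c$;
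- (b) $\|\nabla_{X_j}\mathcal E\|\le\eta(D_j|w_j|+1)$.

Then the position of the root's register is within $\varrho$ of $p_{\rm root}$.

*Proof.* We first show that $\mathsf I$ is deterministic. Suppose $I$ is examined with probability one and $0<V_I<1$. Write $j=j(I)$ and $D=|I|$. By (a), the distance from $X_j$ to $(p_I,1)$ lies between $\varrho/2$ and $\varrho/\sqrt2$.

Differentiate $\mathcal E$ in the outward radial direction. The contribution through $V_I$ is non-negative by Lemma D.1. The contribution through $U_I$ is at least $10WD$. The other contributions have total size at most $1+2WD+3D$. This contradicts (b).

Following the top-down procedure, every examined node therefore has $V_I\in\{0,1\}$, and $\mathsf I$ is deterministic.

Suppose $\mathsf I=I\ne\top$, so that $V_I=0$. Any children of $I$ have $V=1$, and (a) gives $\mathsf p=p_I$. Each probability $\mathbb P(\mathsf I=I')$ is a smooth function at an extreme value, so its gradient vanishes.

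Write $X_{j(I)}=(p_I+s,w)$ and $D=|I|$. The two middle terms of (4) have gradient $\nu\cdot(s,w-1)$ in these variables, for some $\nu\ge0$. If $s^2+(w-1)^2\le2$, then $\nu\ge WD/4$. Condition (b) gives

$$|\nu s+\ell'(s)|\le\eta(D|w|+1),\qquad|\nu(w-1)+\sigma Dw|\le\eta(D|w|+1),$$

where $\sigma\ge2$, with equality when $|w|\le2$.

The second inequality says that $(\nu+\sigma'D)w=\nu+e$ for some $|\sigma'-\sigma|\le\eta$ and $|e|\le\eta$. Hence $-\eta\le w\le1$ and $D|w|\le\nu+\eta$. The first inequality now yields

$$\nu|s|+\min\{|s|,1\}\le\eta(\nu+2),$$

so $|s|\le2\eta=\varrho/4$. It follows that $\nu\ge WD/4$, and then $1-w\le3D/\nu\le\varrho/4$.

Thus $X_{j(I)}$ is within $\varrho/2$ of $(p_I,1)$, and (a) gives $V_I=1$, a contradiction. So $\mathsf I=\top$ and $V_{\rm root}=1$. The claim follows from (a). ∎

### D.2 Storing the labels in the losses

For each register $j$ and each of its $m+1$ label bits, we add one *reader*, which makes the corresponding coordinate of $\theta_j$ follow that bit. Put

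$$q_j=q_0\min\{q,D_j^2\},\qquad k=37q_j,\qquad b_j=\lceil N/q_j\rceil,$$

where $q_0\ge\omega^2$ is a tame even integer chosen below. Write $\|v\|_{\rm av}$ for the root mean square of the coordinates of $v$.

Apply Lemma A.2 with parameters $q_j,b_j$. Independently for each cell $c$, draw $\xi_c$ from $\mu_+$ if the label bit is 1, and from $\mu_-$ otherwise. Let $\zeta_c\in\mathbb R^k$ be its normalized row sums. Different readers use independent draws.

With probability $1-o(1)$, in all readers,

$$|\xi_{c,il}|\le\omega,\qquad|\zeta_{c,i}|\le\omega,\qquad\big|\|\zeta_c\|_{\rm av}^2-1\big|\le\omega/\sqrt{q_0}.\tag{7}$$

Indeed, split the rows into 74 groups of size $q_j/2$. Each group is nearly Gaussian by Lemma A.2. Gaussian and chi-squared tail bounds give failure probability $e^{-\Omega(\omega^2)}$ for each of polynomially many events. Our family consists of the realizations satisfying (7).

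**Reading.** Fix a smooth $\alpha$ supported in $(-\frac12,\frac12)$ such that $\beta=\alpha'''$ equals 1 on $[-\frac14,\frac14]$. Put $G_i(x)=\sum_c\zeta_{c,i}\alpha(x-c)$ and $g_i=G_i'''$.

The reader has its own variables $z\in\mathbb R^k$ and $y\in\mathbb R^{q_j}$. Write $X_j=(x,w)$, and let $\mathsf D_aG(s)=G(s+a)-2G(s)+G(s-a)$. For a small $\gamma>0$, define

$$H_i=\gamma^{-3}\big(\mathsf D_{\gamma w}G_i(x+\gamma z_i)-\mathsf D_{\gamma w}G_i(x)\big).$$

This is a sum of six ridge functions. It also equals

$$H_i=w^2z_i\,\mathbb E\,g_i(x+\gamma\tau_1w+\gamma\tau_2z_i),\tag{8}$$

where $\tau_1$ is triangular on $[-1,1]$ and $\tau_2$ is independent and uniform on $[0,1]$. Let $\upsilon$ be smooth and compactly supported, with $\upsilon(w)=w^4$ on $[-3,3]$. Set

$$P=\tfrac12\|z\|_{\rm av}^2-\frac1k\sum_iH_i+\tfrac12\upsilon(w)\sum_c\beta(x-c)^2.\tag{9}$$

The function $P$ approximates $P_0=\frac12\|z-w^2g(x)\|_{\rm av}^2$. When $w=0$, the position $x$ can move without moving $z$. When $X_j$ is in the well of $c$, the vector $z$ is drawn towards $\zeta_c$.

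**Decoding.** Let $\Phi(s)=s^2-\cos s$, with convex conjugate $\Phi^*$, and put

$$\Psi(s,y)=\Phi(s)+\Phi^*(y+2s)-s(y+2s)\ge0.$$

This is a sum of four ridge functions of bounded curvature. If $\Phi'(\tilde s)=y+2s$, then $\partial_y\Psi=\tilde s-s$ and $\partial_s\Psi=\sin s-\sin\tilde s$. Therefore

$$|\partial_s\Psi|\le|\partial_y\Psi|,\qquad|y-\sin s|\le3|\partial_y\Psi|.\tag{10}$$

Define the reader's coordinate of $\theta_j$ to be the mean of its vector $y$, and let

$$F_0=\mathcal E(X,\theta)+\sum_{\text{readers}}KD_j\Big(P+\frac1{q_j}\sum_i\Psi\big(\omega(Az)_i,y_i\big)\Big).$$

**Lemma D.3.** There are tame $K$, $1/\gamma$, $q_0$, $K'$ and $1/\epsilon_1$ such that, under (7), $\|\nabla F_0\|\le\epsilon_1$ implies conditions (a) and (b) of Lemma D.2.

*Proof.* The parameters are chosen in the order listed, with $\epsilon_1\sqrt{37q_0}\le1$. Apart from the last sum in (5), the $w_j$-derivative of $F_0$ is bounded everywhere by $T^{o(1)}M$. A large tame $K'$ therefore forces $|w_j|\le3$.

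Fix a reader, let $\theta$ denote its coordinate, and put

$$\vartheta=|\partial_\theta\mathcal E|/D_j+\epsilon_1\sqrt{37q_0}.$$

By Lemma D.1, $\vartheta\le\Lambda+1$. Since $\sqrt k\le\sqrt{37q_0}\,D_j$, the gradient bounds in $y$ and then in $z$, together with (10), give

$$\|(\partial_y\Psi)_i\|_{\rm av}\le\vartheta/K,\qquad\|(z_i-\partial_{z_i}H_i)_i\|_{\rm av}\le C\omega\vartheta/K.$$

Here $\partial_{z_i}H_i=w^2\,\mathbb E\,g_i(x+\gamma\tau_1w+\gamma z_i)$. By (7), $g_i$ and its first two derivatives are bounded by $C\omega$. For large $K$ we obtain $\|z\|_{\rm av}\le C\omega$, and then

$$\|z-w^2g(x)\|_{\rm av}\le C(\omega\vartheta/K+\gamma\omega^2).\tag{11}$$

In the well of $c$, we have $g(x)=\zeta_c$ and $|w^2-1|\le3\varrho$. By (10), (11) and Lemma A.2, the distance from $\theta$ to the correct sign is at most

$$C(\omega^2\vartheta/K+\gamma\omega^3+\varrho\omega^2).$$

This is below $1/2$ for suitable $K$ and $\gamma$, which proves (a).

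Inside a well we now have $S'(\theta)=0$, and outside the wells Lemma D.1 applies. In both cases $\partial_\theta\mathcal E=0$, so in fact $\vartheta=\epsilon_1\sqrt{37q_0}$.

By (11), and by differentiating (8) and using (7),

$$\|\nabla_XP_0\|\le C|w|(\omega^2\vartheta/K+\gamma\omega^3),\qquad\|\nabla_X(P-P_0)\|\le C|w|(\gamma\omega^3+\omega/\sqrt{q_0}).$$

Summing over the readers of register $j$ gives

$$\|\nabla_{X_j}\mathcal E\|\le\epsilon_1+C(m+1)D_j|w_j|\big(\omega^2\epsilon_1\sqrt{q_0}+K\gamma\omega^3+K\omega/\sqrt{q_0}\big).$$

Choosing $\gamma$ small, then $q_0$ large, and finally $\epsilon_1$ small proves (b). ∎

### D.3 Ridge representation

**Lemma D.4.** The function $M^{-1}\big(\mathbb E\,C_{\mathsf I}(\mathsf p)-\sum_j\ell(x_j)\big)$ is computed by a network with inputs $(X,\theta)$.

*Proof.* A single gate can output any prescribed number $t_c\in[-1,1]$ whenever its input is within $1/4$ of the integer $c$. Such *table gates* supply, in particular, the binary digits of the cell whose well contains $X_j$.

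First suppose that $I$ is supplied through a *description* of $(\log T)^{O(1)}$ numbers in $[0,1]$. The description lists the digits, sizes, registers and roles of the nodes in $\mathcal N(I)$, together with the rescaled last term of (4).

Each $V_{I'}$ with $I'\in\mathcal N(I)$ is a product of a flag, a test that the nearest integer lies in $I'$, and

$$\chi\big((\operatorname{dist}(x,\mathbb Z)^2+(w-1)^2)/\varrho^2\big).$$

The test is a product of digit comparisons and a range indicator. The two squares can be smoothly capped above $1/16$ without changing the value. So a network computes $V_{I'}$, and likewise $U_{I'}$. The probability $\mathbb P(\mathsf I=I)$ is a product of at most $2m+1$ factors $V_{I'}$ or $1-V_{I'}$.

For the first two terms of (4), write

$$\ell(x-p)-\ell(x)=\sum_{c\in\mathbb Z}\kappa(x-c)\big(|\bar c-p|-\bar c\big),$$

$$\psi\big(\|X-(p,1)\|^2/4\big)=\sum_{c=0}^{M-1}\psi\big(\|X-(c,1)\|^2/4\big)\mathbf 1[c=p].$$

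Here $\bar c$ is $c$ clipped to $[0,M-1]$, and $\kappa$ is the unit tent function convolved with the density that defines $\ell$. Only $|x-c|\le2$ contributes. Split the sums according to $c$ modulo 5. In each class at most one $c$ contributes, and table gates with wider plateaus supply $x-c$ and the digits of $\bar c$.

The indicator $\mathbf 1[c=p]$ is a product over digits. Also, for $0\le c,p<M$,

$$|c-p|=\sum_{a'\le a}2^{a'}(c_a-p_a)(c_{a'}-p_{a'})\prod_{a''>a}\mathbf 1[c_{a''}=p_{a''}].$$

Given $\mathsf I=I$, the digits of $\mathsf p$ are independent. Each expectation over $\mathsf p$ is therefore a sum of $O(m^2)$ products of $O(m)$ factors. Each factor is a polynomial of bounded degree in table values, the description and $S(\theta)$. After division by $M$, all coefficients are tame. Thus one network computes the contribution of $I$ from its description.

It remains to sum over $I$. Except for the first leaf, $\mathbb P(\mathsf I=I)$ contains the factor $V_{I^-}$, where $I^-$ is the predecessor of $I$. Group the terms by $j=j(I^-)$. In each of these $2m+1$ groups at most one term is non-zero, and the well containing $X_j$ identifies it.

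Obtain its description from table gates at $x_j$. Compute its contribution without the factor $V_{I^-}$, and multiply by $\sum_{j(I')=j}V_{I'}$. This last factor is itself a network and vanishes wherever the description is undefined. The first leaf is one further term, with a constant description. ∎

### Proof of Proposition D.1

Let $R$ be the function of Lemma D.4 plus $M^{-1}$ times the weighted last terms of (9), summed over the readers. Then $R$ is a network, and $F_0-MR$ is a sum of ridge functions. Apply Lemma A.3 and put

$$F=F_0-MR+M\tilde R.$$

The linear map from the variables of $F_0$ to $(X,\theta)$ has norm at most 1. Hence $\|\nabla F\|\le\epsilon_0$ implies $\|\nabla F_0\|\le T^{o(1)}\epsilon_0+MT^{-2}\le\epsilon_1$, for a suitable tame $1/\epsilon_0$. By Lemmas D.3 and D.2, such a point reveals $p_{\rm root}$.

*Size.* Expand $\zeta_{c,i}=b_j^{-1/2}\sum_l\xi_{c,il}$. This splits each $H_i$ into $6b_j$ ridge functions, with profiles proportional to $\sum_c\xi_{c,il}\alpha(s-c)$. These are the only unknown terms of $F$, and a query to one of them depends on at most one entry of one array.

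A reader has $6kb_j\le T^{o(1)}N$ such terms. Their total curvature is at most

$$T^{o(1)}D_j\sqrt{b_j}\le T^{o(1)}D_j\Big(1+\sqrt{N/\min\{q,D_j^2\}}\Big)\le T^{o(1)}M\sqrt{N/q},$$

using $q\le\min\{M^2,N\}$. The known terms number at most $T^{o(1)}q$ and have total curvature at most $T^{o(1)}M$. The dimension is at most $T^{o(1)}q$.

The gap bound follows from Lemma A.3, from $|H_i|\le C\omega\gamma^{-3}$, and from the fact that the remaining terms are non-negative and have tame total value at the origin.

*Queries.* We simulate an algorithm making $Q\le NM/100$ queries by one that reads labels. For each cell of each register, answer the first $\lfloor N/2\rfloor$ distinct requests for array entries with independent standard Gaussians. At the next request, read the cell's label. From then on, sample from the correct conditional laws. This reads at most $2Q/N\le M/50$ labels.

Since $N/2\le q_jb_j/2$, Lemma A.2 applies to the Gaussian answers. Given the labels, the likelihood ratio of the true and simulated transcripts is a product of one factor $1\pm T^{-10}$ per array. Their total variation distance is therefore $o(1)$.

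Use one more label read to test the secret indicated by the output. By Lemma A.1, it is correct with probability at most

$$4(M/50+1)/M+o(1)<1/4.$$

Conditioning on (7) changes this probability by $o(1)$. Averaging over the family proves the proposition. ∎

### Proof of Theorem 3.4

The upper bound follows from Theorem 3.3 and the $O(n+\sqrt nT)$ bound for smooth finite sums [6, 8].

We first show $\mathcal C\ge n/2$. Take every $a_i=e_1$ and

$$\phi_i(s)=\tfrac L2s^2-\sigma n\sqrt{2L\Delta}\;s\,\mathbf 1[i=i_*],$$

with a uniform sign $\sigma$ and a uniform index $i_*$. The gap is $\Delta$. With at most $n/2$ calls, the index $i_*$ is missed with probability at least $1/2$, and the output is then independent of $\sigma$. The expected squared gradient is at least $L\Delta>\epsilon$.

Now put $r_*=\min\{r,T^2/n\}$ and $M_*=\sqrt T\,(r_*/n)^{1/4}$. Then

$$\mathcal R=n+nM_*,\qquad r_*\le M_*^2.$$

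The bound $n/2$ suffices if $T$ is bounded in terms of $\delta$, or if $M_*\le32T^\delta$. Otherwise $r_*\ge T^\delta$, because either $r_*=r$ or $r_*=M_*^2$. In particular $n\le T^2$. Choose

$$N=\lceil nT^{-\delta/2}\rceil,\qquad q=\lfloor r_*T^{-\delta/2}\rfloor,$$

and let $M$ be the power of two in $[M_*T^{-\delta/4},\,2M_*T^{-\delta/4})$. These parameters satisfy the hypotheses of Proposition D.1. For large $T$, the resulting sum $F$ has at most $n/2$ terms and dimension at most $d$.

Let $\kappa_i>0$ be the curvature bounds of its terms, and let $\mathcal K=\sum_i\kappa_i$. Split term $i$ into $\lceil n\kappa_i/(2\mathcal K)\rceil$ equal pieces, multiply each piece by $n$, and pad with zero functions and unused coordinates. This writes $F$ as a GLM with $n$ components on $\mathbb R^d$, each with smoothness $L_0=2\mathcal K$. If $\Delta_0$ is its gap bound, then

$$2L_0\Delta_0/\epsilon_0^2\le T^{o(1)}M^2\sqrt{N/q}\le T^{1-\delta/2+o(1)}\le T.$$

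Put $f(x)=(s^2L/L_0)F(x/s)$, where $sL/L_0=\sqrt{2\epsilon}/\epsilon_0$. This GLM is $L$-smooth with gap $\Delta$. By Proposition D.1, any algorithm with at most $NM/100$ calls has $\|\nabla f(\hat x)\|^2>2\epsilon$ with probability greater than $1/2$ on some instance. Hence

$$\mathcal C(n,d,T)\ge NM/100\ge nM_*T^{-3\delta/4}/100\ge T^{-\delta}\mathcal R(n,d,T)/200.\qquad∎$$
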